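# When Does One Hidden Bit Make Weakly Revealing POMDPs Scary?

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially observable Markov decision process (POMDP) is $\alpha$-weakly revealing if its emission matrices have smallest singular value at least $\alpha$. Such POMDPs can be learned from polynomially many episodes (Liu et al., 2022). So can fully observed problems in which a hidden coin selects one of two MDPs for each episode (Kwon et al., 2024). We show that these two guarantees cannot be combined.

When the coin selects one of two $\alpha$-weakly revealing POMDPs, the sample complexity is polynomial for $\alpha=1$, quasi-polynomial and no better for $1/2<\alpha<1$, and exponential in the horizon for $\alpha\le1/2$. The lower bounds hold even when the two POMDPs have identical dynamics and known sensors. The superpolynomial bound needs only three states and three observations, with arbitrarily small sensor noise. The threshold $1/2$ comes from a dimension-free inequality: a stochastic matrix with smallest singular value $\alpha>1/2$ preserves at least a fraction $2\alpha-1$ of the $\ell_1$-norm of every vector.

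## 1 Introduction

An agent can be uncertain about its situation for two different reasons. Its sensors may be noisy, so that it never knows the current state exactly. Or some fact may be fixed at the start of the episode and never announced, such as which patient is being treated or which of two cameras is installed. Both situations are POMDPs, and learning a general POMDP takes a number of episodes exponential in the horizon (Krishnamurthy et al., 2016).

Each kind of uncertainty is tractable on its own. Liu, Chung, Szepesvári and Jin (2022) proved that optimistic maximum likelihood estimation (OMLE) learns every weakly revealing POMDP from polynomially many episodes. They noted that this class is incomparable with latent MDPs, where a hidden *context* selects one of several fully observed models. Kwon et al. (2024) later obtained polynomial sample complexity for latent MDPs with any fixed number of contexts. The smallest step toward a theory covering both is the following question:

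> **Does the guarantee for weakly revealing POMDPs survive one hidden bit per episode?**

It does not, for any $\alpha<1$. For two contexts, $S$ states, $A$ actions, horizon $H$ and accuracy $\varepsilon$, we obtain the following classification.

| Each context is | Episodes needed | Source |
|---|---|---|
| $1$-weakly revealing | polynomial | Kwon et al. (2024) |
| $\alpha$-weakly revealing, fixed $\frac12<\alpha<1$ | at least $A^{\Omega(\log(1/\varepsilon))}$, at most quasi-polynomial | Theorems 3 and 5 |
| $\alpha$-weakly revealing, $\alpha\le\frac12$ | $\Omega(A^{H-1})$, with $S=\Theta(H^2)$ and constant $\varepsilon$ | Theorem 4 |
| two-step $1$-weakly revealing | $\Omega((A-1)^{H-1})$, with $S=4$ and constant $\varepsilon$ | Proposition 6 |

In our hard instances the hidden bit is irrelevant to control. The two contexts have the same transitions, optimal policy and optimal value, and differ only in a sensor that the learner knows. If the bit were displayed with every observation, each instance would be a single weakly revealing POMDP and OMLE would learn it from polynomially many episodes.

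All our results concern the number of episodes. The lower bounds allow unlimited computation, and the learner in our upper bound is not computationally efficient.

### 1.1 Overview of techniques

- **A one-time pad.** A weakly revealing POMDP must leak the position of a combination lock. We arrange that the leak occurs at most once per episode, and encrypt it with the context. The observations are then exactly independent noise until the final step.

- **From $\ell_2$ to $\ell_1$ without dimension.** How long a lock can stay hidden depends on the $\ell_1$-conditioning of the sensor, for which Liu et al. (2022) give the bound $\alpha/\sqrt S$. We improve this to $2\alpha-1$ when $\alpha>1/2$, and show that the order $1/\sqrt S$ is attained at $\alpha=1/2$.

- **Checking a mixture through a few windows.** When $\alpha>1/2$, each context forgets its state within a window of logarithmic length. A dimension argument then shows that exhaustive search is needed in only a bounded number of windows.

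### 1.2 Related works

**Revealing POMDPs.** The singular value condition is due to Jin et al. (2020), and its multi-step version to Liu et al. (2022). Chen et al. (2023a) and Liu et al. (2023) extended the guarantees to well-conditioned predictive state representations. Chen et al. (2023b) proved strong lower bounds within the revealing class. For single-step revealing models such bounds are necessarily polynomial.

**Latent MDPs.** Kwon et al. (2021) proved a lower bound exponential in the number of contexts, and Chen et al. (2024) proved hardness for separated contexts with a short horizon. These superpolynomial bounds need an unbounded number of contexts, as they must by Kwon et al. (2024). We know of no earlier superpolynomial lower bound for a fixed number of weakly revealing contexts. Bovy et al. (2026) use hidden mixtures of POMDPs to study the complexity of planning.

**Observability and forgetting.** Golowich et al. (2022) showed that $\ell_1$-observability makes the filter forget its initialization exponentially fast. Lemma 7 is a version of their result, proved here for completeness. Dobson et al. (2026) showed that constant $\ell_2$-observability does not imply fast forgetting. Their example separates two large groups of states by a signal of size $1/\sqrt S$, and we use the same idea in Theorem 4.

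**Tools for the upper bound.** Cutting a trajectory at a few checkpoints follows Kwon et al. (2024). We also use the policy norm of Chen et al. (2023a), maximal-volume submatrices (Goreinov and Tyrtyshnikov, 2001) and barycentric spanners (Awerbuch and Kleinberg, 2008). The final step is the information-theoretic minimax argument of Russo and Van Roy (2016) and Lattimore and Szepesvári (2019).

## 2 Preliminaries

We use the model of Liu et al. (2022). A POMDP has $S$ states, $A$ actions, $O$ observations and horizon $H$. It is specified by an initial distribution $\mu$, transition matrices $\mathbb T_{h,a}$ and emission matrices (*sensors*) $\mathbb O_h$, all column-stochastic. At step $h$ the agent sees $o_h\sim\mathbb O_h(\cdot\mid s_h)$, collects a known reward $r_h(o_h)\in[0,1]$, and chooses $a_h$. Policies may be randomized and may depend on the whole history.

The POMDP is *$\alpha$-weakly revealing* if $\sigma_S(\mathbb O_h)\ge\alpha$ for all $h$, where $\sigma_S$ is the $S$-th singular value. It is *two-step $\alpha$-weakly revealing* if the same bound holds, for all $h<H$, for the matrix with entries $\mathbb P(o_h,o_{h+1}\mid s_h,a_h)$, whose rows are indexed by $(a_h,o_h,o_{h+1})$.

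A *mixture* $\theta$ consists of $M$ POMDPs with common spaces and rewards, together with weights $w_1,\dots,w_M$. Each episode takes place in a fresh, unobserved context $c\sim w$. A *fair pair* is a mixture with $M=2$ and equal weights whose contexts share their initial distribution and transitions. In a fair pair we write $\bar c=3-c$.

**Learning objective.** A learner *learns a family to accuracy $\varepsilon$* if, on every member, it outputs a policy with value within $\varepsilon$ of optimal with probability at least $2/3$. The optimal policy does not see the context either.

**Notation.** We write $\mathbb P_\theta^\pi$ for the law of the trajectory under policy $\pi$. For a pair $(o,a)$ at step $h$, let $\mathbf B(o,a)=\mathbb T_{h,a}\operatorname{diag}(\mathbb O_h(o\mid\cdot))$, with $\mathbb T_{H,a}=I$. For a sequence $v$ of consecutive pairs, $\mathbf B(v)$ is the product of these matrices, with later steps on the left. The product of the action probabilities along $v$ is $\pi(v)$. A subscript $c$ indicates the context. Logarithms are natural.

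## 3 Mixtures of Weakly Revealing POMDPs

This section presents the two facts behind the classification: a mixture that hides a combination lock, and an inequality that limits how long it can do so.

### 3.1 A hard instance with three states

Fix $q\in(0,1)$ and set $\rho=2q/(1+q)$. For a secret action sequence $\mathbf a=(a_1^\star,\dots,a_{H-1}^\star)$, define a fair pair as follows.

1. **States.** The states are $G,X,Y$, and the episode starts in $G$.
2. **Sensors.** The observations are $0,1,2$. In context $c$, state $G$ emits $0$ and state $X$ emits $c$. State $Y$ emits $\bar c$ with probability $1-\rho$ and $0$ with probability $\rho$. At step $H$, both contexts use the sensor of context 1.
3. **Transitions.** For $h\le H-2$, the pair $(G,a_h^\star)$ leads to $G$ with probability $q$ and to $X$ otherwise. Every other state–action pair leads to $X$ with probability $\frac{1-q}2$ and to $Y$ otherwise. At step $H-1$, the pair $(G,a^\star_{H-1})$ leads to $G$ and every other pair leads to $X$.
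4. **Reward.** The only nonzero reward is $r_H(0)=1$.

Let $E_{\mathbf a}$ be the event that $o_1=\dots=o_{H-1}=0$ and the first $H-1$ actions equal $\mathbf a$.

**Proposition 1.** *Under any policy, $o_1=0$, and each of $o_2,\dots,o_{H-1}$ has conditional law $u=(q,\frac{1-q}2,\frac{1-q}2)$ given the past. The last observation is $0$ on $E_{\mathbf a}$ and $1$ otherwise.*

*Proof.* Call a history *clean* if all its observations are $0$ and all its actions agree with $\mathbf a$. The state is $G$ exactly when the history is clean. Indeed, $G$ is entered only from $G$ under the correct action, and leaving $G$ under that action leads to $X$, which never emits $0$.

A clean history has the same probability in both contexts, so given such a history the context is uniform. If the correct action is then played, the next observation is $0$ with probability $q$ and is otherwise the context itself. Its law is therefore $u$.

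In every other case, conditionally on $c$, the next observation is $c$ with probability $\frac{1-q}2$, is $0$ with probability $\frac{1+q}2\rho=q$, and is otherwise $\bar c$. This law is again $u$. The claim about $o_H$ follows from the last transition. ∎

Within a single context the lock is easy to read: the first nonzero observation is always $c$ if the actions so far were correct, and is uniform otherwise. Without $c$, this signal carries no information.

### 3.2 The weakly revealing condition above one half

A good policy in this instance has value $q^{H-2}$, so a long lock needs $q$ close to 1. The emissions of $G$ and $Y$ are then close in $\ell_1$. Splitting states into many copies can keep $\sigma_S$ large despite this closeness, but only up to a point.

**Proposition 2.** *If $\mathbb O$ is column-stochastic and $\sigma_S(\mathbb O)\ge\alpha>1/2$, then*
$$\|\mathbb Ox\|_1\ge(2\alpha-1)\|x\|_1\qquad\text{for all }x\in\mathbb R^S.$$

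The proof is in Appendix B.1. The threshold cannot be lowered: the sensors in Appendix A.3 have $\sigma_S\ge1/2$ and shrink the $\ell_1$-norm of some vector by a factor of order $\sqrt S$.

## 4 Main Results

### 4.1 Single-step setting

**Lower bounds.** In each family below, the learner knows everything except the secret action sequence. The proofs are in Appendix A.

**Theorem 3 (Superpolynomial hardness at every noise level).** *Let $\alpha\in(0,1)$, $A\ge2$ and $\varepsilon\in(0,1/3]$, and set*
$$\ell=\frac{\log(1/(3\varepsilon))}{\log\frac{1+3\alpha}{1-\alpha}}.$$
*There is a family of fair pairs of $\alpha$-weakly revealing POMDPs, with $S=O=3$ and $H=2+\lfloor\ell\rfloor$, that cannot be learned to accuracy $\varepsilon$ in fewer than $A^{H-1}/6\ge A^\ell/6$ episodes.*

For fixed $\alpha<1$, the choice $\varepsilon=1/(3A)$ gives $A^{\Omega(\log A)}$ and excludes every polynomial bound. For $\varepsilon=1/9$ and small $\alpha$, the bound is $A^{\Omega(1/\alpha)}$, whereas a single context costs only $\mathrm{poly}(1/\alpha)$.

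The theorem also limits the result of Kwon et al. (2024). Exchange the names of $X$ and $Y$ in context 2 before step $H$. The instance becomes a two-context latent MDP whose state is misreported with probability at most $\rho$, and $\rho>0$ can be any fixed noise level.

**Theorem 4 (Exponential hardness at $\alpha=1/2$).** *Let $n\ge32$ and $A\ge2$. There is a family of fair pairs of $\frac12$-weakly revealing POMDPs, with $S=2n+2$, $O=2n+3$ and $H\le2+\sqrt n$, that cannot be learned to accuracy $1/9$ in fewer than*
$$A^{H-1}/6\ \ge\ A^{\sqrt n/20}/6$$
*episodes.*

**Algorithm description.** To show that these bounds identify the right regimes, we use a simple learner. It starts from a prior on a finite net of mixtures. In each episode it plays a policy maximizing $\mathbb E\|\mathbb P^\pi_\theta-\bar{\mathbb P}^\pi\|_1$, where $\theta$ is drawn from the posterior and $\bar{\mathbb P}$ is the posterior mean. It returns an optimal policy for the posterior mean at a uniformly random episode. The minimax theorem then gives a learner with the same guarantee in the worst case.

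**Theorem 5 (Quasi-polynomial learning above $1/2$).** *For every $M$ there is a constant $C$ with the following property. Let $\alpha\in(1/2,1]$, $\varepsilon\in(0,1)$ and $N=2SAOH/\varepsilon$. The class of all mixtures of $M$ $\alpha$-weakly revealing POMDPs, with unknown weights, transitions and sensors, can be learned to accuracy $\varepsilon$ in*
$$N^C\,A^{C\log N/\Lambda(\alpha)}\ \text{ episodes},\qquad \Lambda(\alpha)=(2\alpha-1)^2\log\tfrac1{1-\alpha}.$$
*At $\alpha=1$ the second factor equals 1.*

For $\alpha>1/2$ we have $\log\frac{1+3\alpha}{1-\alpha}\le3\log\frac1{1-\alpha}$. For the parameters of Theorem 3 with $\varepsilon\le1/(3A)$, we also have $\log N=\mathcal O(\log(1/\varepsilon))$. Hence, uniformly over $\alpha\in[0.51,1)$, the two exponents of $A$ agree up to a constant factor. Both have order $\log(1/\varepsilon)/\log\frac1{1-\alpha}$.

### 4.2 Multi-step setting

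Under the multi-step condition, hardness is exponential even at $\alpha=1$.

**Proposition 6.** *For $A\ge3$ and $H\ge2$, there is a family of fair pairs of two-step $1$-weakly revealing POMDPs, with $S=O=4$, that cannot be learned to accuracy $1/3$ in fewer than $(A-1)^{H-1}/6$ episodes.*

## 5 Proof Overview

The lower bounds reduce learning to guessing the combination of a lock. We outline the longer argument for Theorem 5. Throughout, $k=M+2$ and
$$\vartheta=\min\Big\{1-\tfrac{(2\alpha-1)^2}{18},\ 5(1-\alpha^2)^{1/4}\Big\}.$$

### 5.1 Step 1: replace windows by rank-one operators

Proposition 2 makes each context forget its state at a rate independent of $S$.

**Lemma 7.** *Consider an $\alpha$-weakly revealing POMDP with $\alpha>1/2$, and a window of $L$ consecutive steps. There are probability vectors $b(v)$ such that $\tilde{\mathbf B}(v)=b(v)\mathbf 1^\top\mathbf B(v)$ satisfies*
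$$\sum_v\pi(v)\,\|(\mathbf B(v)-\tilde{\mathbf B}(v))x\|_1\le\zeta\|x\|_1,\qquad\zeta=\sqrt S\,\vartheta^L,$$
*for every vector $x$ and every policy $\pi$ on the window.*

### 5.2 Step 2: find one policy that exposes most of the uncertainty

In a hidden lock, each candidate model differs from the average only under its own secret policy. The next inequality bounds how far this can go.

**Proposition 8.** *Let $\theta$ have any finitely supported distribution on the class of Theorem 5, with mean process $\bar{\mathbb P}$. Set $\Delta=\max_\pi\mathbb E\|\mathbb P_\theta^\pi-\bar{\mathbb P}^\pi\|_1$. For every $L\ge1$,*
$$\mathbb E\max_\pi\|\mathbb P_\theta^\pi-\bar{\mathbb P}^\pi\|_1\le C_0\,(A^{kL}\Delta+\zeta),$$
*where $C_0=(2SAOH)^{C_1}$ and $C_1$ depends only on $M$.*

The proof expands each trajectory over a small set of experiments. The remainder is a product of $k$ factors, each nearly invisible under $\bar{\mathbb P}$, separated by windows. Step 1 turns these factors into scalars, one for each context, and the following lemma shows that their product is small.

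**Lemma 9.** *For weights $m(c)\ge0$ and vectors $X_1,\dots,X_{M+2}\in[-1,1]^M$,*
$$\sum_cm(c)\prod_i|X_i(c)|\le\sum_{i<j}\Big|\sum_cm(c)X_i(c)X_j(c)\Big|.$$

### 5.3 Step 3: count information

Playing a policy that attains $\Delta$ reveals at least $\Delta^2/2$ nats about the model. The total information is at most the logarithm of the size of the net, so $\Delta$ is small in most episodes. Proposition 8 with $L$ of order $\log N/\Lambda(\alpha)$ completes the proof.

## 6 Conclusion

Polynomial learnability of weakly revealing POMDPs does not extend to even one static hidden bit. The singular value that defines the class determines the extent of the failure, with transitions at exactly $\alpha=1$ and $\alpha=1/2$. Two quantitative questions remain open: how fast the quasi-polynomial exponent must grow as $\alpha$ decreases to $1/2$, and whether the exponent $\sqrt S$ in Theorem 4 can be increased.

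## A Proofs for Lower Bounds

### A.1 Hidden locks

**Lemma 10.** *Consider environments indexed by a set $\mathcal C$ of at least two action sequences of length $H-1$. Suppose that environment $\mathbf a$ agrees with a fixed reference environment except in the last observation on $E_{\mathbf a}$. Suppose also that its total reward is the indicator of $E_{\mathbf a}$, and that playing $\mathbf a$ has value at least $3\varepsilon$. Then learning to accuracy $\varepsilon$ takes at least $|\mathcal C|/6$ episodes.*

*Proof.* The value of a policy is proportional to its probability of playing $\mathbf a$ when shown only zeros. For an $\varepsilon$-optimal policy this probability is at least $2/3$. So any one policy is $\varepsilon$-optimal for at most one $\mathbf a$.

Draw $\mathbf a$ uniformly, and couple a run of $K$ episodes with a run in the reference environment. The runs coincide unless the reference run tries $\mathbf a$. That run is independent of $\mathbf a$, tries at most $K$ sequences, and outputs a policy that is good for at most one. Hence $2/3\le(K+1)/|\mathcal C|$, which gives $K\ge|\mathcal C|/6$. ∎

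By Proposition 1, the lemma applies to the family of Section 3.1 whenever $q^{H-2}\ge3\varepsilon$. The reference environment always ends with $o_H=1$.

### A.2 Proof of Theorem 3

Take $q=\frac{1-\alpha}{1+3\alpha}$, so that $\rho=\frac{1-\alpha}{1+\alpha}$. Up to permutations, each sensor is the direct sum of $(1)$ and
$$\begin{pmatrix}1&\rho\\0&1-\rho\end{pmatrix}.$$
This block has determinant $1-\rho$ and operator norm at most $1+\rho$. Thus $\sigma_3\ge\frac{1-\rho}{1+\rho}=\alpha$. The choice of $H$ gives $q^{H-2}\ge3\varepsilon$, and Lemma 10 applies. ∎

### A.3 Proof of Theorem 4

**Construction.** Let $\beta=\sqrt{2/n}\le1/4$. The states are $G_1,\dots,G_n,Y_1,\dots,Y_n,X,Z$. The observations are $\mathsf u_1,\dots,\mathsf u_n,\mathsf v_1,\dots,\mathsf v_n,\star,1,2$. Write $U$ and $V$ for the uniform distributions on the $\mathsf u_j$ and on the $\mathsf v_j$. Before step $H$, the sensor of context $c$ is
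$$\begin{aligned}
G_j&\mapsto\tfrac12\delta_{\mathsf u_j}+\tfrac12V,&\qquad X&\mapsto\tfrac23\delta_c+\tfrac16V+\tfrac16\delta_\star,\\
Y_j&\mapsto\tfrac12\delta_{\mathsf v_j}+(\tfrac12-\beta)U+\beta\delta_\star,& Z&\mapsto\delta_{\bar c}.
\end{aligned}$$
At step $H$, in both contexts, the states $G_j,Y_j,X,Z$ emit $\mathsf u_j,\mathsf v_j,1,2$ respectively. The reward is 1 for seeing any $\mathsf u_j$ at that step.

For the dynamics, run the three-state chain of Section 3.1 with
$$\rho=\frac{1-2\beta}{1+4\beta},\qquad q=\frac{1-2\beta}{1+10\beta},$$
and refine its state independently at each step. State $G$ becomes a uniform $G_j$, and $X$ is unchanged. State $Y$ becomes $Z$ with probability $4\beta/(1+4\beta)$ and a uniform $Y_j$ otherwise.

**The sensors are $\frac12$-weakly revealing.** This is clear at step $H$. At earlier steps, decompose $\mathbb R^S$ into four orthogonal subspaces:

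- the zero-sum vectors on the $G_j$;
- the zero-sum vectors on the $Y_j$;
- the multiples of $\mathbf e_Z$;
- the vectors $x=x_1\mathbf 1_G/\sqrt n+x_2\mathbf 1_Y/\sqrt n+x_3\mathbf e_X$.

Their images are orthogonal. The first two subspaces are scaled by $1/2$ and the third by 1. On the fourth,
$$4\|\mathbb Ox\|_2^2=\big(x_1+(1-2\beta)x_2\big)^2+\Big(x_1+x_2+\frac{x_3}{3\sqrt n}\Big)^2+\Big(2\sqrt2x_2+\frac{x_3}3\Big)^2+\frac{16}9x_3^2.$$
Using $(a+b)^2\ge a^2/2-b^2$, this is at least
$$\Big(\frac{x_1^2}2-x_2^2\Big)+\Big(\frac{x_1^2}2-2x_2^2-\frac{2x_3^2}9\Big)+\Big(4x_2^2-\frac{x_3^2}9\Big)+\frac{16}9x_3^2\ \ge\ \|x\|_2^2.$$
So $\sigma_S\ge1/2$. On the other hand, $(\mathbf 1_G-\mathbf 1_Y)/n$ maps to $\beta(U-\delta_\star)$, which proves the remark after Proposition 2.

**Reduction.** Put $Q_0=\frac12(U+V)$ and $Q_c=\frac23\delta_c+\frac16(V+\delta_\star)$ for $c=1,2$. Averaged over the refinement, $G$ emits $Q_0$, $X$ emits $Q_c$, and $Y$ emits
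$$\frac{(1-2\beta)Q_0+\beta(V+\delta_\star)+4\beta\delta_{\bar c}}{1+4\beta}=\rho Q_0+(1-\rho)Q_{\bar c}.$$
The new observations are therefore those of the three-state instance passed through the known channel $o\mapsto Q_o$. At step $H$ the channel is $0\mapsto U$, $1\mapsto\delta_1$, which preserves the reward.

A learner or policy for the new family can thus be simulated in the old one. The optimal values agree, because the fixed sequence $\mathbf a$ is optimal in both. With $H=2+\lfloor\log3/\log(1/q)\rfloor$, Lemma 10 gives the bound $A^{H-1}/6$ at accuracy $1/9$. Finally, $2\beta\le\log(1/q)\le14\beta\le20/\sqrt n$, so $\sqrt n/20\le H-1\le1+\sqrt n$. ∎

### A.4 Proof of Proposition 6

Use states $G,B,R_1,R_2$, starting in $G$. One action is called *peek*, and the secret $\mathbf a$ uses only the others. Peek sends $G$ to $R_1$ and $B$ to $R_2$, and both $R_i$ are absorbing. The action $a_h^\star$ keeps $G$ in place. All remaining transitions from $G$ or $B$ lead to $B$.

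In context $c$, state $R_1$ emits $c$ and $R_2$ emits $\bar c$. States $G$ and $B$ emit $0$, except that at step $H$ state $G$ emits a fourth symbol with reward 1.

Under peek, the four states produce the distinct deterministic pairs $(0,c),(0,\bar c),(c,c),(\bar c,\bar c)$. The two-step matrix thus contains the rows of an identity matrix, so $\sigma_4\ge1$. In the mixture, the first peek produces a uniform symbol, whatever the state, and that symbol then repeats. Lemma 10 applies with $|\mathcal C|=(A-1)^{H-1}$. ∎

## B Proofs for the Weakly Revealing Condition

### B.1 Proof of Proposition 2

By continuity in $\alpha$, assume $\sigma_S(\mathbb O)>\alpha$. Define $\eta_s>0$ by $\eta_s^2=\|\mathbb O\mathbf e_s\|_2^2-\alpha^2$. The $2\times2$ principal minors of $\mathbb O^\top\mathbb O-\alpha^2I$ are nonnegative. Since the entries of $\mathbb O$ are nonnegative, for $s\ne s'$ and every $o$,
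$$\mathbb O(o\mid s)\,\mathbb O(o\mid s')\le\langle\mathbb O\mathbf e_s,\mathbb O\mathbf e_{s'}\rangle\le\eta_s\eta_{s'}.\tag{1}$$
Let
$$\chi(t)=\begin{cases}-\sqrt{1-t^2},&0\le t\le1,\\ \sqrt{1-t^{-2}},&t\ge1,\end{cases}\qquad\chi_s(o)=\chi\big(\mathbb O(o\mid s)/\eta_s\big).$$
The function $\chi$ is increasing, takes values in $[-1,1]$, and satisfies $\chi(1/t)=-\chi(t)$. Hence (1) gives $\chi_s(o)+\chi_{s'}(o)\le0$ for $s\ne s'$. It follows that
$$|(\mathbb Ox)_o|\ge\sum_s|x_s|\,\mathbb O(o\mid s)\,\chi_s(o).\tag{2}$$
This is trivial if no $\chi_s(o)$ is positive. Otherwise one of them equals some $z\in(0,1]$, all the others are at most $-z$, and (2) follows from the triangle inequality.

After summing (2) over $o$, it remains to show that $\sum_o\mathbb O(o\mid s)\chi_s(o)\ge2\alpha-1$ for each $s$. Fix $s$, and write $p=\mathbb O(\cdot\mid s)$ and $p^\pm=p\,(1\pm\chi_s)/2$. Checking the cases $p\le\eta_s$ and $p\ge\eta_s$ gives the pointwise identity
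$$p^2=(p^+-p^-)_+^2+2\eta_s\sqrt{p^+p^-}.$$
Let $R=\sum_op^+$, $E=\sum_o(p^+-p^-)_+$ and $B=\sum_o\sqrt{p^+p^-}$. Summing the identity gives $\alpha^2+\eta_s^2\le E^2+2\eta_sB$, and so $\alpha^2\le E^2+B^2$. By Cauchy–Schwarz,
$$B^2\le\sum_o\min(p^+,p^-)\cdot\sum_o\max(p^+,p^-)=(R-E)(1-R+E).$$
Therefore
$$\alpha^2\le R(1-R)+E(2R-1).$$
If $R\le1/2$, the right side is at most $1/4$, contradicting $\alpha>1/2$. So $R>1/2$, and $E\le R$ gives $\alpha^2\le R^2$. Thus $\sum_op\,\chi_s=2R-1\ge2\alpha-1$. ∎

### B.2 Proof of Lemma 7

We first show that, for any distribution of the state $s$, any function $f(s)$ and $o\sim\mathbb O(\cdot\mid s)$,
$$\mathbb E\,\mathrm{sd}(f\mid o)\le\vartheta\,\mathrm{sd}(f),\tag{3}$$
where sd denotes standard deviation. Normalize so that $\mathbb Ef=0$ and $\mathbb Ef^2=1$. Put $m_i=\mathbb E[f^i\mid o]$ and $\omega=\mathrm{sd}(f\mid o)$, so that $\omega^2+m_1^2=m_2$.

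*The first term of $\vartheta$.* Proposition 2 gives $\mathbb E|\mathbb E[g\mid o]|\ge(2\alpha-1)\mathbb E|g|$ for every $g$. Apply this to $f$ and to $f^2-1$. Since $|f|+|f^2-1|\ge1$,
$$2\alpha-1\le\mathbb E|m_1|+\mathbb E|m_2-1|.$$
Let $R=\sqrt{(\omega-1)^2+m_1^2}$. Then $|m_1|\le R$ and $|m_2-1|\le R(\sqrt{m_2}+1)$. By Cauchy–Schwarz,
$$(2\alpha-1)^2\le9\,\mathbb ER^2=18(1-\mathbb E\omega).$$

*The second term of $\vartheta$.* Let $\delta=1-\alpha^2$. We may assume $5\delta^{1/4}<1$. Each column has an entry at least as large as its squared Euclidean norm, hence at least $1-\delta$. These entries lie in distinct rows, since otherwise two columns would be within $2\delta$ in $\ell_1$, contradicting Proposition 2. So some decoder $\hat s(o)$ errs with probability at most $\delta$ from every state.

If $\delta=0$, then $\omega=0$. Otherwise let $F=\{s:|f(s)|>\delta^{-1/4}\}$, so that $\mathbb P(F)\le\sqrt\delta$. Split $f=f_0+f_1$ with $f_1=f\mathbf 1_F$. Then
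$$\mathbb E\,\mathrm{sd}(f_0\mid o)\le\sqrt{\mathbb E(f_0(s)-f_0(\hat s))^2}\le2\delta^{1/4}.$$
Applying Cauchy–Schwarz separately on $\{\hat s\in F\}$ and its complement,
$$\mathbb E\,\mathrm{sd}(f_1\mid o)\le\sqrt{\mathbb P(\hat s\in F)}+\sqrt{\mathbb E[f_1^2;\hat s\notin F]}\le\sqrt{\sqrt\delta+\delta}+\sqrt\delta\le3\delta^{1/4}.$$
Adding the two bounds completes the proof of (3).

*Iteration.* For $y\ge0$ and $x$ supported within the support of $y$, let $\Phi(x,y)=\|y\|_1\,\mathrm{sd}(x_s/y_s)$, where $s\sim y/\|y\|_1$. Set $\Phi(0,0)=0$.

Applying a stochastic matrix to both arguments replaces the ratio by a conditional expectation, so it does not increase $\Phi$. By (3), applying $\operatorname{diag}(\mathbb O(o\mid\cdot))$ to both and summing over $o$ multiplies $\Phi$ by at most $\vartheta$. Hence
$$\sum_v\pi(v)\,\Phi(\mathbf B(v)\mathbf e_s,\mathbf B(v)\mathbf 1)\le\vartheta^L\Phi(\mathbf e_s,\mathbf 1)\le\sqrt S\,\vartheta^L.$$
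Mean absolute deviation is at most standard deviation, so $\|x-(\mathbf 1^\top x)y/\|y\|_1\|_1\le\Phi(x,y)$. Take $b(v)$ proportional to $\mathbf B(v)\mathbf 1$, and arbitrary when that vector is zero. This proves the lemma for $x=\mathbf e_s$. The triangle inequality extends it to all $x$. ∎

## C Proofs for the Upper Bound

### C.1 Proof of Lemma 9

Call the right side $E$, and consider the Gram matrix of the $X_i$ in the inner product weighted by $m$. Its rank is at most $M$. Its principal submatrix on the indices with diagonal entry above $E$ is strictly diagonally dominant, hence invertible. So at least two indices $i\ne j$ have diagonal entry at most $E$. The left side is at most $\sum_cm(c)|X_i(c)X_j(c)|$, which is at most $E$ by Cauchy–Schwarz. ∎

### C.2 Proof of Proposition 8

**Notation.** A *word* on $J\subseteq\{1,\dots,H\}$ assigns an observation–action pair to each step of $J$. A policy on $J$ acts at, and sees, only those steps. A *test* on $J$ is a real function $\phi$ of words with $|\phi|\le\pi$ for some such policy.

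We identify a word with its indicator function, and write tensor products over disjoint sets of steps by juxtaposition. Tests form a compact, convex, symmetric set containing all words and policies, and products of tests are tests. Define
$$\|f\|_\Pi=\max_{\text{tests }\phi}\langle f,\phi\rangle=\sum_o\max_a\cdots\sum_o\max_a|f|,$$
with the steps in chronological order. The last expression shows that $\|fg\|_\Pi=\|f\|_\Pi\|g\|_\Pi$ when $f$ and $g$ live on disjoint sets of steps.

Let $p_\theta(\tau)=\sum_cw_c\mathbf 1^\top\mathbf B_c(\tau)\mu_c$ and $\bar p=\mathbb Ep_\theta$. Since $\mathbb P^\pi_\theta(\tau)=\pi(\tau)p_\theta(\tau)$, we must bound $\mathbb E\|p_\theta-\bar p\|_\Pi$. Extend $\mathbf B_c$ linearly to functions on an interval. Then $\mathbf B_c(\pi)$ is stochastic, and $|\phi|\le\pi$ implies $|\mathbf B_c(\phi)|\le\mathbf B_c(\pi)$ entrywise.

If $\Delta=0$, all the $p_\theta$ coincide and there is nothing to prove. Otherwise set
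$$d=MS^2,\qquad D=d(OA+1),\qquad\xi=2(d+1)^2\Delta.$$
Call a function $\kappa$ on an interval *$t$-null* if $|\langle\bar p,\kappa\psi\rangle|\le t$ for every test $\psi$ on the complement of that interval.

**Part 1: few tests span each interval.** We claim that every interval admits a linear map
$$\mathcal L(\phi)=\sum_{i\le r}\langle\lambda_i,\phi\rangle\phi_i,\qquad r\le d,\quad\|\lambda_i\|_\Pi\le1,\tag{4}$$
where the $\phi_i$ are tests and $\phi-\mathcal L(\phi)$ is $\xi$-null for every test $\phi$. For the empty interval, take the identity.

For a nonempty interval, choose $r\in\{0,\dots,d+1\}$, tests $\phi_1,\dots,\phi_r$ on it, and tests $\psi_1,\dots,\psi_r$ on its complement to maximize $\xi^{-r}|\det\Gamma|$. Here $\Gamma_{ij}=\langle\bar p,\phi_i\psi_j\rangle$, and the empty determinant is 1. Then $\Gamma$ is invertible, and comparison with its minors shows that every entry of $\Gamma^{-1}$ has magnitude at most $1/\xi$.

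Define $\Gamma_\theta$ in the same way from $p_\theta$. It has rank at most $d$, because it depends on $\phi_i$ only through the matrices $\mathbf B_c(\phi_i)$, and does so linearly. By the definition of $\Delta$, some $\theta$ satisfies
$$\sum_{i,j}|(\Gamma_\theta-\Gamma)_{ij}|\le(d+1)^2\Delta=\xi/2.$$
Then $\|\Gamma^{-1}(\Gamma_\theta-\Gamma)\|_{\infty\to\infty}\le1/2$. So $\Gamma_\theta$ is invertible, and $r\le d$.

Determine the coefficients in (4) by requiring $\langle\bar p,(\phi-\mathcal L(\phi))\psi_j\rangle=0$ for all $j$. By Cramer's rule and maximality, they lie in $[-1,1]$ for every test $\phi$. Bordering $\Gamma$ with tests $\phi$ and $\psi$ multiplies its determinant by $\langle\bar p,(\phi-\mathcal L(\phi))\psi\rangle$. Since $r+1\le d+1$, maximality bounds this factor by $\xi$ in magnitude. This proves the claim.

Next, for a word $v=v'z$ on an interval, with last pair $z$, put
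$$\mathcal K(v)=\mathcal L(v')z-\mathcal L(v),$$
and extend linearly. If $\phi=\sum_z\phi_zz$ is a test, then so is each $\phi_z$, and
$$\mathcal K(\phi)=(\phi-\mathcal L(\phi))-\sum_z(\phi_z-\mathcal L(\phi_z))z.$$
Thus $\mathcal K(\phi)$ is $(OA+1)\xi$-null. By (4), it is also a combination of at most $D$ fixed tests with coefficients in $[-1,1]$. So $\mathcal K(\phi)/D$ is a $\xi$-null test. Choose a basis of maximal volume among these tests for their span. Cramer's rule then gives at most $D$ $\xi$-null tests $\kappa_i$ with
$$\mathcal K(v)=D\sum_i\nu_i(v)\kappa_i,\qquad\|\nu_i\|_\Pi\le1.\tag{5}$$

**Part 2: expansion of a trajectory.** For a word $v$ on $(j,H]$, telescoping gives
$$v=\mathcal L(v)+\sum_{t=j+1}^H\mathcal K(v_{(j,t]})\,v_{(t,H]}.$$
Apply this to a full trajectory $\tau$. In each term of the sum over $t$, leave the next $L$ steps untouched as a window, or all remaining steps if there are fewer. Apply the identity again to the rest, and continue until $k$ factors $\mathcal K$ have appeared.

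This expresses $\tau$ as a sum of at most $(H+1)^k$ terms, indexed independently of $\tau$, of two forms:
$$\mathcal K(\tau_{I_1})\tau_{W_1}\cdots\mathcal K(\tau_{I_r})\tau_{W_r}\mathcal L(\tau_J)\quad(0\le r\le k),\qquad\mathcal K(\tau_{I_1})\tau_{W_1}\cdots\mathcal K(\tau_{I_k})\tau_{W_k}\tau_J.$$
Terms with $J$ empty count as the first form. In the second form, every window therefore has length exactly $L$.

Pair this expansion with $p_\theta-\bar p$, substitute (4) and (5), and use multiplicativity of the norm. We get $\|p_\theta-\bar p\|_\Pi\le D^k\sum_g\|g\|_\Pi$. The sum runs over at most $(H+1)^kdD^k$ functions of the forms
$$g(v_1,\dots,v_r)=\langle p_\theta-\bar p,\ \kappa_1v_1\cdots\kappa_rv_r\phi\rangle,\tag{6}$$
$$g(v_1,\dots,v_k,v)=\langle p_\theta-\bar p,\ \kappa_1v_1\cdots\kappa_kv_kv\rangle.\tag{7}$$
Here each $\kappa_i$ is a $\xi$-null test on $I_i$, and $\phi$ is a test. None of them depends on $\theta$.

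Write $\mathbf v$ for the tuple of window words. For any fixed test $\psi$ on the steps outside the windows,
$$\mathbb E\,\|\mathbf v\mapsto\langle p_\theta-\bar p,\psi\mathbf v\rangle\|_\Pi\le A^{kL}\Delta.\tag{8}$$
To see this, fix one of the at most $A^{kL}$ choices of window actions. The sum of absolute values over window observations is at most $\|\mathbb P^\pi_\theta-\bar{\mathbb P}^\pi\|_1$, where $\pi$ plays those actions in the windows and follows a policy dominating $\psi$ elsewhere.

If $\psi$ is a product of tests, one of which is $\xi$-null, then also
$$\|\mathbf v\mapsto\langle\bar p,\psi\mathbf v\rangle\|_\Pi\le A^{kL}\xi.\tag{9}$$
This holds because, for fixed window actions, any signed sum of the window words is a test.

Inequality (8) bounds the functions (6). It remains to treat (7).

**Part 3: products of $k$ null tests.** For $g$ as in (7), Jensen's inequality allows us to replace $p_\theta-\bar p$ by $p_\theta$ at the cost of a factor 2. Summing out the final word $v$ then gives $\mathbb E\|g\|_\Pi\le2\,\mathbb E\|F\|_\Pi$, where
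$$F(\mathbf v)=\sum_cw_c\|\mathbf B_c(v_k)\mathbf B_c(\kappa_k)\cdots\mathbf B_c(v_1)\mathbf B_c(\kappa_1)\mu_c\|_1.$$
Let $\pi_r$ be a policy dominating $\kappa_r$. For $i<j$, put $\psi_r=\kappa_r$ when $r\in\{i,j\}$ and $\psi_r=\pi_r$ otherwise. Define
$$F_{ij}(\mathbf v)=\sum_cw_c\mathbf 1^\top\mathbf B_c(v_k)\mathbf B_c(\psi_k)\cdots\mathbf B_c(v_1)\mathbf B_c(\psi_1)\mu_c.$$
This equals $\langle p_\theta,\psi_1v_1\cdots\psi_kv_k\pi_J\rangle$ for any policy $\pi_J$ on $J$. By (8) and (9),
$$\mathbb E\|F_{ij}\|_\Pi\le A^{kL}(\Delta+\xi).$$

Define $\tilde F$ and $\tilde F_{ij}$ by replacing every $\mathbf B_c(v_r)$ with $\tilde{\mathbf B}_c(v_r)$ from Lemma 7. This changes each function by at most $k\zeta$ in norm. To check this, replace one window at a time and sum out the windows from last to first. Test operators do not increase the $\ell_1$-norm. Neither do $\mathbf B_c$ and $\tilde{\mathbf B}_c$ after summing against a policy. The replaced window contributes a factor $\zeta$.

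Now fix $\mathbf v$, set $b_c(v_0)=\mu_c$, and let
$$u_r(c)=\mathbf 1^\top\mathbf B_c(v_r)\mathbf B_c(\kappa_r)b_c(v_{r-1}),\qquad\bar u_r(c)=\mathbf 1^\top\mathbf B_c(v_r)\mathbf B_c(\pi_r)b_c(v_{r-1}).$$
Then $|u_r|\le\bar u_r$. Put $m(c)=w_c\prod_r\bar u_r(c)$ and $X_r=u_r/\bar u_r$, with $0/0=0$. Since the replaced operators have rank one,
$$\tilde F=\sum_cm(c)\prod_r|X_r(c)|,\qquad\tilde F_{ij}=\sum_cm(c)X_i(c)X_j(c).$$
Lemma 9 gives $\tilde F\le\sum_{i<j}|\tilde F_{ij}|$ pointwise. Hence
$$\mathbb E\|F\|_\Pi\le k\zeta+\binom k2\big(A^{kL}(\Delta+\xi)+k\zeta\big).$$
Summing over all the functions $g$ proves the proposition, since $\xi=2(d+1)^2\Delta$ and the remaining factors are polynomial in $S,A,O,H$ for fixed $M$. ∎

### C.3 Proof of Theorem 5

Fix a finite subset $\Theta$ of the class and a prior on it. Run the learner of Section 4.1 for $K$ episodes, and let $\Delta_t$ be the value of $\Delta$ for the posterior before episode $t$.

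By the inequalities of Pinsker and Jensen, the mutual information between $\theta$ and episode $t$, given the past, is at least $\mathbb E\Delta_t^2/2$. The chain rule gives $\sum_t\mathbb E\Delta_t^2\le2\log|\Theta|$. An optimal policy for $\bar p$ is suboptimal for $\theta$ by at most $2H\|p_\theta-\bar p\|_\Pi$. Applying Proposition 8 to each posterior bounds the expected suboptimality of the output by
$$2HC_0\Big(A^{kL}\sqrt{2\log|\Theta|/K}+\sqrt S\,\vartheta^L\Big).\tag{10}$$

All the policies used can be taken deterministic, and there are finitely many deterministic $K$-episode learners using such policies. By the minimax theorem for finite games, one randomized learner satisfies (10) for every $\theta\in\Theta$.

To choose $\Theta$, place a grid of mesh $\eta$ on the parameters and take one member of the class from each cell that meets it. Models in the same cell satisfy $\|p_\theta-p_{\theta'}\|_\Pi\le\eta(M+H(S+O))$. Choose $\eta$ so that this equals $\varepsilon/(6H(K+2))$. Replacing a model by its representative then changes a learner's expected suboptimality by at most $\varepsilon/6$. Moreover, $\log|\Theta|\le N^{\mathcal O(1)}\log(2K)$.

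Considering separately the cases $\log\frac1{1-\alpha}\le16$ and $\log\frac1{1-\alpha}>16$ gives $\log(1/\vartheta)\ge\Lambda(\alpha)/288$. So (10) is at most $\varepsilon/6$ for some
$$L=1+\mathcal O(\log N/\Lambda(\alpha)),\qquad K=N^{\mathcal O(1)}A^{\mathcal O(L)},$$
with constants depending only on $M$. The expected suboptimality is then at most $\varepsilon/3$ on every mixture in the class, and Markov's inequality gives success probability at least $2/3$. ∎
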